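# Sharp Worst-Case Depth of Tempered Sequential Monte Carlo with Fixed or Rarely Revised Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far finite sample bounds for tempered sequential Monte Carlo (SMC) can be improved under two assumptions. The log density ratio between the target and the initial distribution has range at most $L$, and the kernel at every temperature contracts $L_2$ by a factor $1-\rho$. Put $c=-2\log(1-\rho)$. In the worst case, Markov chain Monte Carlo needs about $L/c$ consecutive transitions. We show that the best temperature schedule fixed in advance needs $(1+o(1))L/(c\log L)$. Standard SMC attains this value, and no resampling rule improves it. If the schedule may be chosen in a fixed number $r$ of adaptive rounds, the value for vanishing error is multiplied by $\kappa_r$, where $\kappa_1=1$ and $\kappa_{r+1}=1-e^{-\kappa_r}$. These asymptotics assume $\rho\le1/2$ and $N$ particles with $\log(N/\rho)\le L^{o(1)}$, and the lower bounds use nonreversible kernels. For fixed schedules on finite spaces, reversible kernels give a lower bound of the same order on the total number of transitions.

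## 1 Introduction

SMC samplers [8], like annealed importance sampling [9], often approach a target $\pi$ from a simple distribution $\nu$ through geometric mixtures of the two. Marion, Mathews and Schmidler [1] proved finite sample bounds that allow this approach to be compared with Markov chain Monte Carlo (MCMC). Consider a finite space with $L=\log(1/\min\pi)$ and kernels of spectral gap $\rho$. For error $\epsilon$ they obtain $\mathcal O^*(\epsilon^{-2}\rho^{-1}L\log^2L)$ transitions for SMC on a linear ladder, against $\mathcal O^*(\epsilon^{-2}\rho^{-1}L)$ for MCMC [1, Section 5.3.1]. They raise the possibility of removing the extra logarithms.

Other finite sample analyses also require neighboring distributions to be close. Schweizer [4] bounds their density ratio. The later work of Marion et al. [2] and that of Le Fay, Chopin and Vihola [3] bound their $\chi^2$ divergence. A ladder fitted to the target can meet the latter requirement in few steps. A ladder that must serve every target needs order $L$ steps, even on two-point spaces, so these results do not go below order $L/\rho$ for such a ladder.

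The closest lower bound is that of Štefankovič, Vempala and Vigoda [5], who separate adaptive from non-adaptive schedules with bounded $\chi^2$ increments. It concerns the length of such schedules and leaves open whether a sampler needs them. Guo et al. [6] prove upper and lower bounds for non-adaptive estimation of partition functions, given exact samples at each temperature. Hajek's criterion for cooling schedules [7] concerns optimization over an infinite horizon.

In this paper we find the worst-case value for fixed schedules, including its leading constant. The factor $L\log^2L$ of [1] can be lowered to $L/\log L$ and no further. Tempering therefore improves on the worst case of MCMC by a logarithm, even with a ladder that ignores the target. Success of a given schedule is decided by a harmonic sum. We also determine the value of pilot runs: one revision of the schedule multiplies the cost by $1-1/e$, and $r$ rounds multiply it by about $2/r$.

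The gain comes from the time spent out of equilibrium. Suppose the particles were last in equilibrium at inverse temperature $b$. Until they regain equilibrium, each transition at $\beta>b$ raises a lower bound on their log density ratio by $c/(\beta-b)$. Summing over the ladder produces the logarithm.

Section 2 describes the algorithms and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds for fixed schedules. Section 6 treats adaptive rounds, and Section 7 treats reversible kernels and finite spaces.

## 2 Sequential Monte Carlo

### 2.1 Notation

An *instance* consists of a probability measure $\nu$, a bounded function $V$, and Markov kernels $K_\beta$ for $\beta\in[0,1]$. Write
$$\mu_\beta(dx)=\frac{e^{\beta V(x)}\nu(dx)}{\nu(e^{\beta V})},\qquad \pi=\mu_1 .$$
Thus $V$ is $\log(d\pi/d\nu)$ up to a constant. Exact draws from $\nu$ are available. The total mass of a measure $\xi$ is $|\xi|$.

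### 2.2 The sampler

Fix a ladder $0=\beta_0<\dots<\beta_S=1$ and integers $t_1,\dots,t_S$. Draw $X_0^{1:N}$ independently from $\nu$. At step $s$:

1. Choose each $\tilde X_s^n$ from among $X_{s-1}^{1:N}$.
2. Move these particles independently by $K_{\beta_s}^{t_s}$, obtaining $X_s^{1:N}$.

The estimator is $\hat f=N^{-1}\sum_nf(X_S^n)$, and the *depth* is $T=\sum_st_s$. Multinomial resampling with weights $e^{(\beta_s-\beta_{s-1})V}$ gives the algorithm of [1]. Our upper bound holds for any rule in step 1.

### 2.3 Pool algorithms

The lower bounds cover a larger class. A *pool algorithm* of width $N$ and depth $T$ starts with a pool of $N$ draws from $\nu$. In sweep $i=1,\dots,T$ it selects up to $N$ pool states by any rule, with repetition allowed. It applies $K_{\beta^{(i)}}$ once to each and adds the results to the pool.

The schedule is *fixed* if $\beta^{(1)},\dots,\beta^{(T)}$ are given in advance. They need not be monotone. This class includes MCMC and, on a given ladder, annealed importance sampling, parallel tempering, and standard or waste-free SMC.

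An *$r$-round algorithm* divides its sweeps into $r$ rounds. At the start of each round it commits to that round's length and temperatures, possibly at random. It knows $L$, $\rho$ and the state space. It sees the pool states, together with $V$ and the unnormalized density of $\nu$ at those states. Bounds on its depth must hold on every run.

An algorithm *misses* a set $U$ if no pool state lies in $U$. Every weighted average over the pool then estimates $\pi(U)$ by zero.

## 3 Main results

**AS1.** $0\le V\le L$.

**AS2.** Each $K_\beta$ is $\mu_\beta$-invariant, and $\|K_\beta g\|_{2,\mu_\beta}\le(1-\rho)\|g\|_{2,\mu_\beta}$ whenever $\mu_\beta(g)=0$.

AS2 is the form in which [1] uses the spectral gap. Put $c=-2\log(1-\rho)$. For $y\ge0$, define the *capacity* of a schedule by
$$\mathrm{Cap}_y=\min_{0\le j<S}\ \sum_{s>j}\frac{ct_s-3y}{\beta_s-\beta_j}.$$

**Theorem 1.** *Assume AS1 and AS2. Fix $\epsilon,\delta\in(0,1)$, put $y=\log(14SN/\delta)$, and suppose $\mathrm{Cap}_y\ge L$.*

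1. *If $N\ge8\epsilon^{-2}\log(4/\delta)$ and $|f|\le1$, then $|\hat f-\pi(f)|\le\epsilon$ with probability at least $1-\delta$.*
2. *If $N=1$, the law of the final state is within $\delta+\sqrt\delta$ of $\pi$ in total variation.*

The converse involves nearly the same sum. Let $\Delta(u)=c\min(L,1/|u|)$.

**Theorem 2.** *Fix a schedule $\beta^{(1)},\dots,\beta^{(T)}$, a width $N$, and $\eta,\delta\in(0,1/2)$. Put*
$$\theta=\frac{\log(N(T+1)/\delta)}{\eta L},\qquad D(b)=\sum_{i:\ \beta^{(i)}>b-\theta}\Delta(\beta^{(i)}-b).$$
*Suppose $D(b)<(1-2\eta)L$ for some $b\in[\theta,1-\theta]$. Then there are an instance satisfying AS1 and AS2 and a set $U$ with $\pi(U)\ge1-\delta$, such that every pool algorithm with this schedule and width misses $U$ with probability at least $1-\delta$.*

Say that a schedule *fails* if this conclusion holds with $\delta=1/4$. Say that SMC *succeeds* if its error is at most $\epsilon$ with probability at least $3/4$, for all $|f|\le1$ and all instances satisfying AS1 and AS2. Statements of success assume $N\ge23\epsilon^{-2}$. Asymptotic statements refer to the regime
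$$L\to\infty,\qquad\rho\le1/2,\qquad\log(N/\rho)\le L^{o(1)}.\tag{R}$$

**Corollary 2.1.** *Assume (R). Fix a ladder and $\tau_1,\dots,\tau_S>0$, and take $t_s=\lceil\tau_sL/c\rceil$. For large $L$, SMC succeeds if*
$$\min_{0\le j<S}\sum_{s>j}\frac{\tau_s}{\beta_s-\beta_j}>1,$$
*and the schedule fails if this minimum is less than $1$.*

The case $S=1$ gives the MCMC threshold $L/c$. A linear ladder with equal $t_s$ has the same threshold for $T$. The ladder $(0,\frac12,1)$ reaches the threshold at $\tau=(\frac14,\frac12)$, which already saves a quarter of the depth.

**Corollary 2.2.** *Assume (R), let $S\to\infty$, and put*
$$T^*=\frac{L}{c\log\min(S,L)}.$$
*SMC succeeds with some schedule of at most $S$ temperatures and depth $(1+o(1))T^*$. For each fixed $\sigma>0$, eventually every fixed schedule with at most $S$ distinct temperatures and depth at most $(1-\sigma)T^*$ fails.*

**Theorem 3.** *Assume (R) and fix $r\ge1$. Put $\Lambda=L/(c\log L)$, $\kappa_1=1$ and $\kappa_{k+1}=1-e^{-\kappa_k}$.*

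1. *Some $r$-round algorithm of width one and depth at most $(\kappa_r+o(1))\Lambda$ returns a state whose law is within $o(1)$ of $\pi$ in total variation, uniformly over instances satisfying AS1 and AS2.*
2. *For each $\sigma\in(0,\kappa_r)$ there is $\delta_0>0$ such that the following holds for large $L$. Every $r$-round algorithm of width $N$ and depth at most $(\kappa_r-\sigma)\Lambda$ has such an instance on which, with probability at least $\delta_0$, it misses a fixed set of $\pi$-measure $1-o(1)$.*

The first constants are $1,\ 0.632,\ 0.469,\ 0.374$. Since $1/\kappa_{r+1}-1/\kappa_r\to1/2$, we have $\kappa_r\sim2/r$.

## 4 Error bounds

Following [1], which builds on Lovász and Vempala [11], we bound the marginal law of a particle on a decreasing sequence of good events. The difference is that this law may stay exponentially far from equilibrium over many steps.

### 4.1 Inductive argument

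We start with a standard truncation estimate.

**Lemma 1.** *Assume AS2. Let $\xi\le A\mu_\beta$ with $|\xi|\le1$, and let $g$ be the density of $\xi K_\beta^t$ with respect to $\mu_\beta$. Then*
$$\mu_\beta\big((g-|\xi|)^2\big)\le Ae^{-ct},\qquad \xi K_\beta^t(g>B)\le4Ae^{-ct}/B\quad\text{for }B\ge2 .$$

*Proof.* The density of $\xi$ has second moment at most $A$, and the adjoint of $K_\beta$ also satisfies the inequality in AS2. This gives the first bound. On $\{g>B\}$ we have $g\le g^2/B\le4(g-|\xi|)^2/B$, which gives the second. ∎

For later use, the next lemma allows any ladder $\beta_0<\dots<\beta_S$ in $[0,1]$ and a more general start. Given decreasing events $E_{-1}\supset E_0\supset\cdots$, with $E_s$ determined by the end of step $s$, define
$$\xi_s=\frac1N\sum_n\Pr(X_s^n\in\cdot\,,E_{s-1}),\qquad\tilde\xi_s=\frac1N\sum_n\Pr(\tilde X_s^n\in\cdot\,,E_{s-1}).$$

**Lemma 2.** *Assume AS2 and $e^y\ge2N$. Suppose $E_{-1}$ is determined before step 1, $\xi_0\le\mu_{\beta_0}$, and $\mu_{\beta_0}(V<x)\le e^{-y}$. Put $W=\{V\le x+\mathrm{Cap}_y\}$. Then the later events can be chosen so that $\Pr(E_{-1}\setminus E_{S-1})\le6SNe^{-y}$ and, for some $A$,*
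$$\tilde\xi_S\le A\mu_{\beta_S},\qquad Ae^{-ct_S}\mu_{\beta_S}(W)\le e^{-y}.\tag1$$

*Proof.* We choose deterministic sets $G_s$ with $\xi_s(G_s^c)\le6e^{-y}$ and put $E_s=E_{s-1}\cap\{X_s^n\in G_s\text{ for all }n\}$. A union bound then gives the probability estimate. Every resampled particle is a copy of an existing one, so
$$\tilde\xi_{s+1}\le N1_{G_s}\xi_s,\qquad\xi_{s+1}=\tilde\xi_{s+1}K_{\beta_{s+1}}^{t_{s+1}}.\tag2$$
Also $\mu_\beta(V<x)\le e^{-y}$ for all $\beta\ge\beta_0$, since this probability is nonincreasing in $\beta$.

Let $g_s=d\xi_s/d\mu_{\beta_s}$. Some steps will be called *settled*, starting with step 0. For $s\ge1$ let $j$ be the last settled step before $s$, and write $b=\beta_j$ and $u_i=\beta_i-b$. We prove inductively that
$$\tilde\xi_s\le e^{u_s(V-a_s)}\mu_b,\qquad a_s=x-\frac y{u_{j+1}}+\sum_{j<i<s}\frac{ct_i-2y}{u_i}.\tag3$$
The measure on the right equals $A_s\mu_{\beta_s}$, where $A_s=\mu_b(e^{u_s(V-a_s)})$. Put $B_s=A_se^{y-ct_s}$, and call $s$ settled if $B_s\le2$. By Lemma 1,
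$$\xi_s\big(g_s>\max(2,B_s)\big)\le4e^{-y}.$$

If $s$ is settled, take $G_s=\{g_s\le2,\ V\ge x\}$. Its complement has $\xi_s$-mass at most $6e^{-y}$. By (2),
$$\tilde\xi_{s+1}\le2N1_{\{V\ge x\}}\mu_{\beta_s}\le e^{y+(\beta_{s+1}-\beta_s)(V-x)}\mu_{\beta_s}.$$
This is (3) at $s+1$ with $j=s$. The case $s=0$ starts the induction.

If $s$ is not settled, take $G_s=\{g_s\le B_s,\ d\xi_s/d\mu_b\ge e^{-y}\}$. Its complement has $\xi_s$-mass at most $5e^{-y}$, because $\mu_b$ is a probability measure. On $G_s$,
$$e^{-y}\le\frac{d\xi_s}{d\mu_b}\le e^{y-ct_s+u_s(V-a_s)}=e^{-y+u_s(V-a_{s+1})}.$$
Hence $V\ge a_{s+1}$ on $G_s$, and replacing $u_s$ by $u_{s+1}$ can only increase the last expression. With (2) and $N\le e^y$, this proves (3) at $s+1$.

Finally, the definition of capacity gives $a_S+(ct_S-y)/u_S\ge x+\mathrm{Cap}_y$. Therefore
$$A_S\mu_{\beta_S}(W)=\mu_b\big(e^{u_S(V-a_S)}1_W\big)\le e^{ct_S-y},$$
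which is (1). ∎

For $N=1$, let $P$ be the kernel of the whole run. Lemma 1, (1) and the Cauchy–Schwarz inequality give $\int_W\big|g_S-|\xi_S|\big|\,d\mu_{\beta_S}\le e^{-y/2}$. Restoring the discarded mass yields
$$\big|\,\xi_0P-|\xi_0|\,\mu_{\beta_S}\big|(W)\le12Se^{-y}+e^{-y/2}.\tag4$$
So the output law is accurate on $W$ even when the capacity is too small to cover the range of $V$.

*Proof of Theorem 1.* Apply Lemma 2 with $x=0$ and $E_{-1}$ certain. Then $W$ is the whole space, and part 2 follows from (4).

For part 1, let $g=K_1^{t_S}f-\pi(f)$. By (1), $\tilde\xi_S(g^2)\le Ae^{-ct_S}\le e^{-y}$. The inequalities of Jensen and Markov give
$$\Pr\Big(\Big|\frac1N\sum_ng(\tilde X_S^n)\Big|>\frac\epsilon2,\ E_{S-1}\Big)\le4\epsilon^{-2}e^{-y}\le Ne^{-y}.$$
The final particles are independent given $\tilde X_S^{1:N}$. By Hoeffding's inequality, $\hat f$ differs from its conditional mean by more than $\epsilon/2$ with probability at most $2e^{-N\epsilon^2/8}\le\delta/2$. The total failure probability is at most $7SNe^{-y}+\delta/2=\delta$. ∎

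### 4.2 Choice of schedule

**Lemma 3.** *On an equally spaced ladder with $S$ steps and total length $w$, any capacity $\mathrm{Cap}_y\ge C\ge0$ can be obtained with*
$$cT\le(1+o(1))\frac{Cw}{\log S}+S(3y+c)\qquad(S\to\infty).$$

*Proof.* Let $k=\lceil S/\log^2S\rceil$ and $H_k=\sum_{i\le k}1/i$. Put $\alpha_s=1/H_k$ for $s<S$ and $\alpha_S=k$, and take $t_s=\lceil(Cw\alpha_s/S+3y)/c\rceil$.

It suffices to show $\sum_{s>j}\alpha_s/(s-j)\ge1$ for each $j<S$. If $S-j\le k$, the last term is at least one. Otherwise the first $k$ terms sum to one. The depth satisfies $cT\le Cw(1/H_k+k/S)+S(3y+c)$. ∎

The success claim in Corollary 2.1 follows from Theorem 1, since $y=o(L)$.

For Corollary 2.2, put $M=\log(56LN)$ and use Lemma 3 with $C=L$, $w=1$ and $S'=\min(S,\lfloor L/(M\log^2L)\rfloor)$ steps. Then $y\le M$, so $S'(3y+c)=O(L/\log^2L)$. Under (R), $\log S'\sim\log\min(S,L)$. This proves the success claim.

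## 5 Lower bounds

We place an abrupt change in $\mu_\beta$ where the schedule spends too little time, an idea also used in [5]. To bound the depth, we need kernels that satisfy AS2 but move so slowly that selection among many particles does not help.

### 5.1 Slow kernels

Let $\mu$ have a continuous, piecewise linear log density on $(0,L)$ and distribution function $F$. Choose a *hinge* $h$ and a *cutoff* $d$ with $0\le h\le d\le L$ and $d>0$. Put $q=e^{-c}$ and $\bar F(x)=F(d)-F(x)$. Define a kernel $Q$ as follows.

- From $x<h$, if $F(x)<qF(h)$, move to the $x'$ with $F(x')=F(x)/q$. Otherwise restart.
- From $h\le x<d$, with probability $q$ move to the $x'$ with $\bar F(x')=q\bar F(x)$. Otherwise restart.
- From $x\ge d$, draw from $\mu$ conditioned on $(0,d)$.

With probability $F(h)/F(d)$, a restart draws from $\mu$ conditioned on $(0,h)$. Otherwise it draws from $\mu$ conditioned on $I=\{x>h:\bar F(x)>q\bar F(h)\}$. Finally set
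$$K(x,\cdot)=F(d)\,Q(x,\cdot)+\mu(\cdot\cap[d,L)).$$
The two sides of the hinge are continuous versions of the winning streak chain and its time reversal [10].

**Lemma 4.**

1. *$K$ is $\mu$-invariant and satisfies the inequality in AS2.*
2. *Suppose the log density has slope at least $u>0$ on $(0,e)$, where $e\le h$, and let $x+\Delta(u)<e$. Then $Q$ moves $x$ to the point $x'$ with $F(x')=F(x)/q$, and $x'\le x+\Delta(u)$.*
3. *Suppose the slope is at most $-u\le0$ on $(h,d)$. Then $Q$ moves each $x<d$ to a point no larger than $\max(x,h)+\Delta(u)$.*

*Proof.* Part 1 is proved in Appendix A. In part 2, $F\le F'\min(L,1/u)$ on $(0,e)$. Thus $\log F$ gains at least $c$ over any subinterval of length $\Delta(u)$, which gives the claim.

In part 3 the same estimate holds for $-\log\bar F$ on $(h,d)$. Every possible move satisfies $\bar F(x')\ge q\bar F(\max(x,h))$. ∎

### 5.2 Fixed schedules

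*Proof of Theorem 2.* On $(0,L)$ take $V(x)=x$ and $\nu(dx)\propto e^{-bx}dx$. The log density of $\mu_\beta$ has slope $\beta-b$. Let $K_\beta$ be the kernel of Section 5.1 with
$$(h,d)=\begin{cases}(\eta L,\eta L),&\beta\le b-\theta,\\(0,L),&b-\theta<\beta\le b,\\(L,L),&\beta>b.\end{cases}$$

An initial draw, or a transition at $\beta\le b-\theta$, lands in $[\eta L,L)$ with probability at most $e^{-\theta\eta L}=\delta/(N(T+1))$. With probability at least $1-\delta$, none does. On this event, Lemma 4 and induction over the sweeps bound every pool state by $\eta L+D(b)<(1-\eta)L$.

The set $U=((1-\eta)L,L)$ is therefore missed. It satisfies $\pi(U^c)\le e^{-(1-b)\eta L}\le\delta$. ∎

For the failure claim in Corollary 2.1, take a minimizing $j$, a small $\eta$, and $b=\beta_j+\theta$. Under (R) we have $\theta\to0$, so $D(b)/L$ tends to the stated minimum.

For Corollary 2.2 we may assume $\sigma<1$. Take $\eta=\sigma/6$. Since $T\le L/\rho$, we have $1\le\theta L\le L^{o(1)}$. Integrating each term of $D$ gives
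$$\int_0^1D(b)\,db\le cT\big(2+\log L+\log(\theta L)\big)=(1+o(1))\,cT\log L.\tag5$$

If $S\theta>\eta$, then $\log\min(S,L)\sim\log L$. By (5), the average of $D$ over $[\theta,1-\theta]$ is at most $(1-6\eta+o(1))L$.

If $S\theta\le\eta$, then $S\le L$. Remove from $[\theta,1-\theta]$ all points within $\eta/S$ of a scheduled temperature. The remaining set has measure at least $1-2\eta-2\theta$. On it, only temperatures with $\beta^{(i)}-b\ge\eta/S$ contribute to $D$, so the integral of $D$ is at most $cT\log(S/\eta)$. The average is at most $(1-6\eta+o(1))L/(1-2\eta)$.

In either case some admissible $b$ has $D(b)<(1-2\eta)L$, and Theorem 2 applies. This completes both corollaries.

## 6 SMC with adaptive rounds

In this section depth is measured in units of $\Lambda$. Suppose a temperature interval of length $w$ and a range $\ell L$ of values of $V$ remain to be crossed. Both proofs show that this costs $\kappa_kw\ell$ when $k$ rounds remain.

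### 6.1 Proof of Theorem 3, part 1

Fix an integer $m$. Put $y=3\log L$, $S=\lfloor L/\log^3L\rfloor$ and $p_n=1-n/m$.

*Block $n$*, with *floor* $x$ and *ceiling* $x'$, runs one chain from inverse temperature $(n-1)/m$ to $n/m$. It uses the schedule of Lemma 3 with capacity $x'-x$, and so costs at most $(x'-x)/(mL)+o(1)$. The block *overflows* if its final state has $V>x'$.

**The algorithm.** Between rounds we keep a state, an index $i$ and a floor $x$. Initially the state is drawn from $\nu$ and $i=x=0$. Write $w=p_i$ and $\ell=1-x/L$. A round runs consecutive blocks from the kept state, beginning with block $i+1$. Its first two blocks, if present, have floor $0$ and ceiling $L$. Its later blocks have floor $x$.

Suppose $k\ge2$ rounds remain, and let $z=e^{-\kappa_{k-1}}$. Run the blocks $n>i$ with $p_{n-1}>zw$. For $n>i+2$ use the ceiling
$$x'_n=L\,(1-zw\ell/p_{n-1}).$$
Then update as follows.

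- If no block overflows, keep the last state, its block index and the old floor.
- If the first overflow is in block $n$, keep the state that entered this block. Set the index to $n-1$ and the floor to $\max(0,x'_n-L/m)$.

In the last round, run all remaining blocks with ceiling $L$, followed by $\lceil y/c\rceil$ transitions of $K_1$.

**Depth.** A round with $k\ge2$ costs at most
$$\frac2m+\int_{zw}^w\Big(\ell-\frac{zw\ell}p\Big)dp+o(1)=\frac2m+w\ell\,(1-z+z\log z)+o(1).$$
Whatever its outcome, the new value of $w\ell$ is at most $zw\ell+1/m$. The last round costs at most $w\ell+2/m+o(1)$.

Since $z\log z+\kappa_{k-1}z=0$ and $1-z=\kappa_k$, induction bounds the cost of $k$ rounds by $\kappa_kw\ell+3k/m+o(1)$.

**Accuracy.** Write $\xi\lesssim\mu$ if $\xi\le\mu$ after removing mass $o(1)$. Call a floor $x$ *valid at* $\beta$ if $\mu_\beta(V<x)\le e^{-y}$. It is then valid at all larger $\beta$.

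Suppose block $n$ has input $\xi\lesssim\mu_{(n-1)/m}$ and its floor is valid at $(n-1)/m$. Then (4) has two consequences:

- The output restricted to $\{V\le x'\}$ is $\lesssim\mu_{n/m}$.
- The mass that overflows is at most $\mu_{n/m}(V>x')+o(1)$.

Call an overflow *sound* if $\mu_{n/m}(V>x')\ge1/L$. In that case exponential tilting gives
$$\mu_{(n+1)/m}(V<x'-L/m)\le Le^{-L/m^2}\le e^{-y}$$
for large $L$. The new floor is thus valid at $(n+1)/m$, which is where it is first used.

A *history* records the first overflow, if any, of each round. The number of histories is bounded in terms of $m$ and $r$. Consider a history whose overflows are all sound. By induction, all floors used are valid, and the law of the kept state restricted to this history is $\lesssim\mu_{i/m}$. Here restricting to a later overflow only decreases a measure, and each round uses fresh transitions.

By the second consequence above, the histories containing an unsound overflow have total probability $o(1)$. On each other history, the law before the final transitions of $K_1$ is $\lesssim\pi$. By Lemma 1 the output is then $\Pr(\text{history})\,\pi$ up to $o(1)$. Sum over histories, and let $m\to\infty$ sufficiently slowly. ∎

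### 6.2 Proof of Theorem 3, part 2

Define $\sigma_1=\sigma/2$, $\sigma_{j+1}=\kappa_r\sigma_j^2/32$ and $\eta=\sigma_{r+1}/5$. Let $T$ be the bound on the number of sweeps, and put $\theta=\log(N(T+1)L)/(\eta L)$. For large $L$ we have $\theta\le\eta$. Let $D_j$ be the sum $D$ formed from the sweeps of round $j$, with this $\theta$.

**The instances.** On $(0,L)$ take $V(x)=x$ and $\nu(dx)\propto e^{-\phi(x)}dx$, where $\phi$ is continuous, convex and piecewise linear with $\phi(0)=0$. The parameters satisfy
$$b_0=0,\qquad b_j\ge b_{j-1}+2\eta,\qquad b_r\le1-2\eta,$$
$$x'_0=0,\qquad x_{j+1}=x'_j+\eta L,\qquad x'_j\ge x_j+2\eta L\ \ (j\ge1),\qquad x_{r+1}\le L .$$
The slope of $\phi$ is $b_j$ on *segment* $j$, which is $(x_j,x'_j)$. It is $b_j+\eta$ on the *buffer* $(x'_j,x_{j+1})$. The last slope continues to $L$.

Use the kernels of Section 5.1 with
$$(h,d)=\begin{cases}(x_j+\eta L,\ x_j+\eta L),&b_{j-1}<\beta\le b_j-\theta,\\(x_j,\ x_{j+1}),&b_j-\theta<\beta\le b_j,\\(L,L),&\beta>b_r,\end{cases}$$
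where $\beta=0$ belongs to the first case with $j=1$.

In the first two cases the log density has slope at most $-\theta$ beyond $d-\eta L$, so $\mu_\beta([d,L))\le e^{-\theta\eta L}$. The same bound holds for $\nu([\eta L,L))$. Define the *ideal run* by replacing each $K_\beta$ with $Q_\beta$ and conditioning the initial draws on $(0,\eta L)$. It can be coupled to the true run with failure probability at most $1/L$. We work with the ideal run.

**Confinement.** Call round $j$ *confined* if it starts with the pool below $x_j$ and
$$\eta L+D_j(b_j)<x'_j-x_j .$$
We claim that the pool then stays below $x'_j$, and that the transitions in this round do not depend on the parameters of later segments. There are three cases.

- A transition at $\beta\le b_j-\theta$ lands below $x_j+\eta L$. Its law is determined by the first $j$ segments.
- A transition at $\beta\in(b_j-\theta,b_j]$ obeys part 3 of Lemma 4. It uses $\phi$ only on $(0,x_{j+1})$.
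- For $\beta>b_j$ the hinge is beyond $x'_j$, so part 2 of Lemma 4 applies with $e=x'_j$. The equation $F(x')=F(x)/q$ involves neither the normalizing constant nor $\phi$ beyond $x'_j$.

Induction over the sweeps proves the claim. Consequently, on the event that earlier rounds were confined, the law of the schedule of round $j$ does not depend on segments $j,\dots,r$. We can therefore choose the segments one at a time.

**Choice of segments.** Before round $j$, put $k=r-j+1$, $w_j=1-b_{j-1}-2\eta$ and $\ell_j=1-x_j/L$. We maintain an event $\mathcal E_j$, of probability at least $\delta_j>0$, on which all earlier rounds were confined and the remaining depth budget $R_j$ satisfies
$$0\le R_j\le\kappa_kw_j\ell_j-\sigma_j.\tag6$$
For $j=1$ this holds with $\delta_1=1$, since $3\eta\le\sigma/2$. Note that (6) implies $w_j\ge\sigma_j$.

Let round $j$ cost $\tau$, and put $v=R_j-\tau$ and $a(p)=D_j(1-p)/L$. By (5), $\int_0^1a\le\tau+\sigma_j/4$ for large $L$. Define
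$$J=[w_je^{-\kappa_{k-1}},w_j],\qquad\Psi(p)=\ell_j-a(p)-\frac v{\kappa_{k-1}p}\qquad\text{if }k\ge2,$$
$$J=[\sigma_j/4,w_j],\qquad\Psi(p)=\ell_j-a(p)\qquad\text{if }k=1 .$$
When $k\ge2$, the interval $J$ has length $\kappa_kw_j$, and the last term of $\Psi$ integrates to $v$. In both cases $J\subset[\sigma_j/4,w_j]$, and (6) gives $\int_J\Psi\ge\sigma_j/2$ on $\mathcal E_j$.

Since $\Psi\le1$, the set of $p\in J$ with $\Psi(p)\ge\sigma_j/4$ has measure at least $\sigma_j/4$. By Fubini's theorem, some deterministic $p\in J$ satisfies
$$\Pr\big(\mathcal E_j,\ \Psi(p)\ge\sigma_j/4\big)\ge\delta_j\sigma_j/4 .$$
On this event $0\le a(p)<1$. Hence there is a deterministic multiple $\alpha\ge0$ of $\eta$ such that $\alpha\le a(p)<\alpha+\eta$ on a subevent $\mathcal E_{j+1}$ of probability at least $\delta_{j+1}=\delta_j\sigma_j/(4\lceil1/\eta\rceil)$.

Set $b_j=1-p$ and $x'_j=x_j+(\alpha+2\eta)L$. Round $j$ is confined on $\mathcal E_{j+1}$. The parameter constraints hold because $2\eta\le p\le w_j$ and
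$$\ell_{j+1}=\ell_j-\alpha-3\eta\ge\sigma_j/4-3\eta>0 .$$
If $k\ge2$, then $w_{j+1}=p-2\eta$, and on $\mathcal E_{j+1}$
$$\kappa_{k-1}w_{j+1}\ell_{j+1}\ge\kappa_{k-1}p\,(\ell_j-a(p))-5\eta\ge v+\frac{\kappa_r\sigma_j^2}{16}-5\eta\ge v+\sigma_{j+1}.$$
This is (6) for $j+1$.

On $\mathcal E_{r+1}$ the ideal run misses $U=(x'_r,L)$. The log density of $\pi$ has slope at least $\eta$ everywhere, and $U$ has length at least $\eta L$. Thus $\pi(U^c)\le e^{-\eta^2L}$. The number $\delta_{r+1}$ depends only on $r$ and $\sigma$, so we may take $\delta_0=\delta_{r+1}/2$. ∎

## 7 Reversible kernels

We now count individual transitions. Each sweep moves a single pool state, but the initial pool may be large.

Partition a finite space into ordered cells with $\mu$-masses $p_0,p_1,\dots$. Define a kernel $R$ that proposes each neighboring cell with probability $1/2$, applies the Metropolis rule to the cell masses, and then draws from $\mu$ within the resulting cell. Proposals past either end are rejected.

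**Lemma 5.** *Suppose that, for each pair of adjacent cells, the lighter cell carries at least half of the mass on its side of their common boundary. If $\rho\le1/64$, then $K=(1-32\rho)\mathrm{Id}+32\rho R$ is $\mu$-reversible and satisfies the inequality in AS2.*

The proof is in Appendix A.

### 7.1 Example: finite spaces

Let $\nu$ be uniform and $\pi_0=\min\pi>0$. Then AS1 holds with $V=\log(\pi/\pi_0)$ and $L=\log(1/\pi_0)$. Under AS2 and (R), with $N=\lceil23\epsilon^{-2}\rceil$, Corollary 2.2 bounds the total number of transitions of SMC by
$$O\left(\frac1{\epsilon^2\rho}\cdot\frac{\log(1/\pi_0)}{\log\log(1/\pi_0)}\right).$$
For fixed $\epsilon<1$ this order is optimal, even among reversible kernels.

**Theorem 4.** *There is a constant $c_0>0$ such that the following holds for large $n$ and $\rho\le1/64$. Fix a schedule of at most $c_0n/(\rho\log n)$ transitions, and a pool algorithm that uses it with at most $e^{n/20}$ initial draws. Then some finite instance has uniform $\nu$, $\log(1/\pi_0)\le n+3$, reversible kernels satisfying AS2, and a set of $\pi$-measure $1-o(1)$ that is missed with probability at least $3/4$.*

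*Proof.* For $b\in[1/4,3/4]$, take $\lceil e^{b(n-i)}\rceil$ states at each level $V=i$, for $i=0,\dots,n$. Geometric sums give
$$1/\pi_0\le10e^n,\qquad\nu(V>n/4)\le10e^{-n/16},\qquad\pi(V\le n/2)\le10e^{-n/8}.$$

Put $u=\beta-b$. The $\mu_\beta$-mass of level $i$ is proportional to $e^{ui}$ times a factor in $[1,2]$. Group the levels into cells of $\lceil2/|u|\rceil$ consecutive levels, starting from the end where $e^{ui}$ is largest. Use one cell if $u=0$. Each cell has at most $2e^{-2}<1/2$ times the mass of the preceding one, so Lemma 5 supplies $K_\beta$.

A transition moves with probability at most $32\rho$, and by at most $\min(n,6/|u|)$ levels. For uniform $b$, the mean of this distance bound is at most $24(1+\log n)$. For some $b$, the expected total rise of the highest pool level is therefore at most $768\rho T(1+\log n)$.

If $c_0$ is small, this rise exceeds $n/4$ with probability at most $1/5$. All initial draws have $V\le n/4$ with probability $1-o(1)$. Hence $\{V>n/2\}$ is missed with probability at least $3/4$. ∎

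### 7.2 Example: a one-sided density bound

Section 5.1 of [1] assumes only $d\pi/d\nu\le\Gamma$. Under this weaker assumption the order $\rho^{-1}\log\Gamma$ cannot be improved, even with full adaptivity.

On $\{0,\dots,n\}$ take $\nu(i)\propto4^{-i}$ and $V(i+1)-V(i)=2^{n-i+1}\log2$. We may take $\Gamma=\frac43\,4^n$. The ratio $\mu_\beta(i+1)/\mu_\beta(i)$ equals $2^{\beta2^{n-i+1}-2}$. If it is at most $1$, all later ratios are at most $1/2$. If it is at least $1$, all earlier ratios are at least $4$. Lemma 5 therefore applies with singleton cells when $\rho\le1/64$.

Here $\pi(n)\ge3/4$, whereas $2^{n/4}$ initial draws all lie at or below $n/4$ with probability $1-o(1)$. Each transition raises the highest pool level by at most $32\rho$ in conditional expectation, whatever its temperature. Reaching $n$ with constant probability thus takes $\Omega(\rho^{-1}\log\Gamma)$ transitions.

## 8 Conclusion

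Under AS1, AS2 and (R), the logarithmic penalty for SMC in [1] can be turned into a logarithmic gain over the worst case of MCMC. No fixed schedule gains more, and any fixed number of revisions changes only the constant.

These are worst-case statements. The hard kernels are tuned to the temperature and to the instance, so a particular family, such as Glauber or Langevin kernels, may do better. We have not determined the leading constant for reversible kernels, or the behavior when the number of rounds grows with $L$.

## Appendix A. Spectral estimates

*Proof of Lemma 4, part 1.* Let $\bar\mu$ be $\mu$ conditioned on $(0,d)$. Put $a=\bar\mu((0,h))$, $p=1-a$ and $I'=(h,d)\setminus I$. Then $\bar\mu(I)=(1-q)p$ and $\bar\mu(I')=qp$.

Start from $\bar\mu$. The moves without restart produce $q\bar\mu$ on $(0,h)$ and $\bar\mu$ on $I'$. Restarts have total mass $1-q$, and produce $(1-q)\bar\mu$ on $(0,h)$ and $\bar\mu$ on $I$. Hence $\bar\mu Q=\bar\mu$, and it follows that $\mu K=\mu$.

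Let $\bar\mu(f)=0$, with integrals and norms taken under $\bar\mu$. If $p=0$, then $\|Qf\|^2=q\|f\|^2$ directly. Otherwise let $e$ and $m$ be the conditional means of $f$ on $I$ and $I'$. The mean of $f$ after a restart is
$$\zeta=\int_0^hf\,d\bar\mu+pe=qp\,(e-m).$$
Splitting according to the starting point gives
$$\|Qf\|^2=q\int_{(0,h)\cup I'}f^2\,d\bar\mu-q^2pm^2+(1-q)a\zeta^2+p\big(qm+(1-q)\zeta\big)^2 .$$
Using $qpm=qpe-\zeta$, the last three terms sum to
$$(1-q)\big(2qpe\zeta-(1+qp)\zeta^2\big)\le(1-q)\frac{q^2p^2e^2}{1+qp}\le q(1-q)pe^2\le q\int_If^2\,d\bar\mu .$$
Thus $\|Qf\|^2\le q\|f\|^2$.

Now let $\mu(f)=0$. Then $Kf=F(d)\,Q(f-\bar\mu(f))$ on $(0,d)$, and $Kf=0$ on $[d,L)$. Consequently $\mu((Kf)^2)\le q\,\mu(f^2)$, where $q=(1-\rho)^2$. ∎

*Proof of Lemma 5.* The stationary flow between cells $i$ and $i+1$ is $\min(p_i,p_{i+1})/2$. By assumption, this is at least a quarter of the mass on the smaller side of that boundary.

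Consider a set of cells that omits a median cell. It is covered by the smaller sides of its boundary edges, so its outgoing flow is at least a quarter of its mass. Taking complements handles the other sets, and the conductance is at least $1/4$.

Cheeger's inequality [10] states that a reversible chain of conductance $\Phi$ has spectral gap at least $\Phi^2/2$. The chain on cells therefore has gap at least $1/32$. The kernel $R$ is reversible and has the same nonzero eigenvalues as that chain. On mean-zero functions, the spectrum of $K$ thus lies in $[1-64\rho,1-\rho]\subset[0,1-\rho]$. ∎
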